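\documentclass{scrartcl}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\diag}{diag}
\newcommand{\NS}{\mathrm{NS}}

\begin{document}

\title{On the complexity of finding a second solution of the Markovian Binary Tree equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The equation $x=a+b(x,x)$ of a Markovian Binary Tree is always solved by the vector $e$ of all ones, and Perron-based iterations are designed to find a second nonnegative solution. We determine the complexity of this task for rational coefficients and an irreducible mean matrix. Fix two positive rationals: the spectral radius $\rho_0$ of that matrix, and a bound $\varepsilon$ on the componentwise residual relative to $|x-e|$. The task takes polynomial time if $\rho_0+\varepsilon\ge1$, and is PPAD-complete if $\rho_0+\varepsilon<1$. The same transition occurs for third-order multilinear PageRank on $N$ states with a fixed rational damping factor $\alpha\in(0,1)$: reaching a residual $N^{-3}$ in the 1-norm takes polynomial time if $\alpha\le1/2$, and is PPAD-complete otherwise. If real coefficients are allowed, the solutions other than $e$ of a subcritical equation can form a copy of any nonempty compact real algebraic set. Finally, for supercritical trees, it is NP-hard to decide whether the Perron iteration has a local convergence factor below one for some nonnegative choice of the bilinear form.
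\end{abstract}

\section{Introduction}

In a Markovian Binary Tree (MBT) with $N$ types, an individual of type $i$ dies with probability $a_i$, and is replaced by two individuals of types $j$ and $k$ with probability $b_{ijk}$. The extinction probabilities form the minimal nonnegative solution $x^*$ of
\begin{equation}\label{qve}
F(x):=x-a-b(x,x)=0,\qquad b(x,y)_i=\sum_{j,k}b_{ijk}x_jy_k .
\end{equation}
We identify an MBT with a nonnegative pair $(a,b)$ such that $a+b(e,e)=e$, where $e=(1,\dots,1)^T$. The nonnegative solutions other than $e$ will be called \emph{nontrivial}. The mean matrix is
\[
R:=b(e,\cdot)+b(\cdot,e),
\]
and its spectral radius $\rho(R)$ separates subcritical trees ($\rho(R)<1$) from supercritical ones ($\rho(R)>1$). Inequalities and absolute values of vectors are componentwise.

For a supercritical tree $x^*$ is nontrivial, and Etessami, Stewart and Yannakakis \cite{ESY} proved that it can be computed within $2^{-j}$ in time polynomial in $j$ and in the input size. For a subcritical tree $x^*=e$, and the nontrivial solutions lie above $e$. They describe the supercritical processes that give back the tree when conditioned on extinction. Gwynne and Liu \cite{GL} showed that they exist under mild assumptions, and need not be unique.

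The Perron iteration of Meini and Poloni \cite{MP}, and the Perron--Newton method of Bini, Meini and Poloni \cite{BMP}, remove the known solution $e$ and look for a nontrivial one. They make sense on both sides of criticality, and work best close to it. They were later applied to multilinear PageRank \cite{GLY,MP2}, where, for damping factors above $1/2$, the wanted solution is not the minimal one. For that range a continuation method has been proposed as well \cite{BP}. One may therefore hope that a nontrivial solution can always be found efficiently, at least when $\rho(R)$ is close to one.

We show that this is false, unless every problem in the class PPAD can be solved in polynomial time. Call $x$ an \emph{$\varepsilon$-solution} if
\begin{equation}\label{eps}
x\ge0,\qquad x\ne e,\qquad |F(x)|\le\varepsilon\,|x-e| .
\end{equation}
A relative residual is needed, since every vector close to $e$ has a small absolute one. For fixed positive rationals $\rho_0$ and $\varepsilon$, let $\NS(\rho_0,\varepsilon)$ be the problem of finding a rational $\varepsilon$-solution, given an MBT with rational coefficients, irreducible $R$ and $\rho(R)=\rho_0$. Our main result, Theorems~\ref{upper} and~\ref{main}, is that
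\[
\NS(\rho_0,\varepsilon)\ \text{ is }\
\begin{cases}
\text{solvable in polynomial time}&\text{if }\rho_0+\varepsilon\ge1,\\
\text{PPAD-complete}&\text{if }\rho_0+\varepsilon<1.
\end{cases}
\]
In the subcritical case, a short step from $e$ along the Perron vector of $R$ attains the relative residual $1-\rho_0$. Thus improving on this step by any constant factor is as hard as computing a Nash equilibrium of a two-player game.

Moreover, we prove that multilinear PageRank with inverse polynomial residual is PPAD-complete for each fixed rational damping factor in $(1/2,1)$. The same construction, with real coefficients, realizes every nonempty compact real algebraic set as a set of nontrivial solutions. We know of no earlier hardness result for these problems. The NP-hardness results for tensor eigenproblems in \cite{HL} concern coefficients of both signs, and do not cover them.

Finally, we consider a question left open in \cite{BMP}: among the nonnegative bilinear forms giving the same equation, which is best for the Perron iteration? We prove that, for supercritical trees, it is NP-hard even to decide whether one of them has a local convergence factor below one.

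Sections~\ref{sec:perron} and~\ref{sec:ppad} recall the Perron-based methods and the facts on PPAD that we use. Sections~\ref{sec:upper} and~\ref{sec:hard} prove the main result. Section~\ref{sec:pr} deals with PageRank, Section~\ref{sec:set} with the solution set, and Section~\ref{sec:form} with the bilinear form. Section~\ref{sec:conc} lists some open points.

\section{Perron-based methods}\label{sec:perron}

Expanding around $e$ gives
\begin{equation}\label{shift}
F(e+u)=u-Ru-b(u,u).
\end{equation}
Hence, with $y=e-x$, equation \eqref{qve} reads $y=H_yy$, where $H_y=b(\cdot,e)+b(e-y,\cdot)$. Let $R$ be irreducible, with left Perron vector $w$. The Perron iteration takes for $y_{k+1}$ the Perron vector of $H_{y_k}$, scaled so that $w^TF(e-y_{k+1})=0$. It is proved in \cite{MP} that its convergence factor tends to zero along an analytic family of irreducible supercritical trees with an irreducible critical limit. In the subcritical experiments of that paper, the iteration finds a solution $x>e$.

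A vector is \emph{stochastic} if it is nonnegative and has sum one. A bilinear form $P$ is stochastic if $P_{ijk}\ge0$ and $\sum_iP_{ijk}=1$ for all $j,k$. Given stochastic $P$ and $v$, and $0<\alpha<1$, the third-order multilinear PageRank problem \cite{GLY} asks for a stochastic solution of
\begin{equation}\label{pr}
z=\alpha P(z,z)+(1-\alpha)v .
\end{equation}
The link with \eqref{qve}, exploited in \cite{MP2}, is the following. Summing the equations shows that every solution has sum $1$ or $\mu:=(1-\alpha)/\alpha$. Let $\alpha>1/2$, and suppose that $m>0$ is a solution with sum $\mu$. In the variables $x_i=z_i/m_i$, equation \eqref{pr} is that of an MBT. Its mean matrix is diagonally similar to $\alpha(P(m,\cdot)+P(\cdot,m))$, whose column sums are $2\alpha\mu$. Therefore
\begin{equation}\label{rhoalpha}
\rho(R)=2(1-\alpha)<1 .
\end{equation}
So $m$ is minimal, and the nontrivial solutions of the MBT correspond exactly to the stochastic solutions of \eqref{pr}.

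\section{The class PPAD}\label{sec:ppad}

Running times refer to the Turing model, with rationals written in binary. The class PPAD \cite{Pap} consists of search problems that always have a solution. Its complete problems include finding approximate Brouwer fixed points and two-player Nash equilibria \cite{CDT}. We use two published results.

The first is due to Etessami and Yannakakis \cite[Section~2]{EY}. Suppose that each input determines a nonempty polytope, whose rational defining inequalities are computable in polynomial time, and a map $\Phi$ of the polytope into itself. Suppose that $\Phi$ can be evaluated exactly at rational points in polynomial time, and that the logarithm of its Lipschitz constant is bounded above by a polynomial in the input size. Then finding $p$ with $\|p-\Phi(p)\|_\infty\le\delta$, for a given rational $\delta>0$, is in PPAD.

The second is the PPAD-completeness of \textsc{Pure-Circuit}, due to Deligkas, Fearnley, Hollender and Melissourgos \cite{DFHM}. An instance has $n$ nodes, each of which is an output of exactly one gate. One must assign values in $\{0,1,\bot\}$ to the nodes, subject to these rules.
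\begin{description}
\item[NOR] (two inputs, one output). If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
\item[PURIFY] (one input, two outputs). At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
\end{description}
We need a numerical version of this problem. Write $\cl(s)=\min\{1,\max\{0,s\}\}$.

\begin{lemma}\label{clip}
The following problem is PPAD-hard. Given functions $\ell_1,\dots,\ell_n$, each of one of the forms $2-4\tau_j-4\tau_k$, $4\tau_j-1$, $4\tau_j-2$, find $\tau\in\mathbb R^n$ such that
\begin{equation}\label{tau}
|\tau_i-\cl(\ell_i(\tau))|\le 0.1,\qquad i=1,\dots,n.
\end{equation}
It is enough to report, for some such $\tau$, which entries are at most $0.1$ and which are at least $0.9$.
\end{lemma}
\begin{proof}
Use the first form for the output of a NOR gate with inputs $j,k$, and the other two for the outputs of a PURIFY gate with input $j$. Read $\tau_i\le0.1$ as $0$, $\tau_i\ge0.9$ as $1$, and anything else as $\bot$. By \eqref{tau}, all entries are at least $-0.1$, and node $i$ has value $0$ if $\ell_i\le0$ and value $1$ if $\ell_i\ge1$.

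For NOR, two inputs $0$ give $\ell_i\ge1.2$, and an input $1$ gives $\ell_i\le-1.2$. For PURIFY, both functions are negative if $\tau_j\le0.1$, and both exceed one if $\tau_j\ge0.9$. In every case $4\tau_j-1\ge1$ or $4\tau_j-2\le0$.
\end{proof}

\section{Upper bounds}\label{sec:upper}

We first settle the easy range and membership in PPAD. The Brouwer argument below also recovers, for irreducible MBTs, the existence result of \cite{GL}.

\begin{theorem}\label{upper}
If $\rho_0+\varepsilon\ge1$, then $\NS(\rho_0,\varepsilon)$ can be solved in polynomial time. If $\rho_0<1$, then it belongs to PPAD.
\end{theorem}
\begin{proof}
Since $\rho_0$ is rational, a rational $h>0$ with $Rh=\rho_0h$ is obtained by Gaussian elimination.

If $1-\varepsilon\le\rho_0\le1$, choose $t>0$ with $t\,b(h,h)\le\varepsilon h$. Then $F(e+th)=t(1-\rho_0)h-t^2b(h,h)$ lies between $-\varepsilon th$ and $\varepsilon th$, as required.

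If $\rho_0>1$, choose $t>0$, with polynomially many bits, such that $th\le e$ and $t\,b(h,h)\le(\rho_0-1)h$. Then $F(e-th)\ge0$, so the monotone map $x\mapsto a+b(x,x)$ preserves the box $[0,e-th]$, which therefore contains $x^*$. On this box $F$ is $3$-Lipschitz in the $\infty$-norm. By \cite{ESY} we can compute a point of the box within $\varepsilon t\min_ih_i/3$ of $x^*$, and this point is an $\varepsilon$-solution.

Let now $\rho_0<1$. The matrix $K=(I-R)^{-1}\ge I$ is positive. Let $\beta>0$ be its smallest entry after its columns have been scaled to have sum one. For stochastic $p\ge\beta e$, set
\[
\lambda(p)=e^TKb(p,p),\qquad \Phi(p)=Kb(p,p)/\lambda(p).
\]
Then $\Phi$ maps this polytope into itself. Since $\lambda(p)\ge\beta^2e^Tb(e,e)>0$, it satisfies the assumptions recalled in Section~\ref{sec:ppad}. For $u=p/\lambda(p)$, formula \eqref{shift} gives
\[
F(e+u)=(I-R)(p-\Phi(p))/\lambda(p).
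\]
As $\|I-R\|_\infty\le3$, the vector $e+u$ is an $\varepsilon$-solution whenever $\|p-\Phi(p)\|_\infty\le\varepsilon\beta/3$.
\end{proof}

\section{Hardness below the threshold}\label{sec:hard}

Below the threshold, approximate solutions lie on the same side of $e$ as exact ones.

\begin{lemma}\label{sign}
If $R$ is irreducible and $\rho(R)+\varepsilon<1$, every $\varepsilon$-solution satisfies $x>e$.
\end{lemma}
\begin{proof}
Let $y=\max\{e-x,0\}$. From $x\ge e-y\ge0$ we get $a+b(x,x)\ge e-Ry$. If $y_i>0$, then $-\varepsilon y_i\le F_i(x)\le-y_i+(Ry)_i$. Hence $(1-\varepsilon)y\le Ry$, which forces $y=0$. Thus $u=x-e$ is nonnegative and nonzero. By \eqref{shift}, $Ru\le(1+\varepsilon)u$, and irreducibility gives $u>0$.
\end{proof}

There are two obstacles to encoding \eqref{tau} in an MBT. The map $a+b(x,x)$ is monotone, while a NOR gate is not; and each equation may be violated by a large constant factor. We deal with the first by storing information in ratios of variables, and with the second by reading these ratios on a logarithmic scale. On that scale sums behave like maxima, which is the usual device of tropical geometry.

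\begin{lemma}\label{tropical}
Fix an integer $C\ge3$. From $\ell_1,\dots,\ell_n$ as in Lemma~\ref{clip} one can construct in polynomial time a polynomial map $f$ with nonnegative rational coefficients and the following properties.
\begin{enumerate}
\item The degree of $f$ is two, $f(e)=e$, and some component of $f$ is a product of two variables.
\item The problem of Lemma~\ref{clip} can be solved in polynomial time from any rational $x>e$ with
\begin{equation}\label{loose}
C^{-1}(f(x)-e)\le x-e\le C(f(x)-e).
\end{equation}
\item The matrix $J=f'(e)$ is irreducible and $\rho(J)\le1/C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Set
\[
E=C^{17n+1},\qquad B=(8E^2)^{10},\qquad d=9n+1,\qquad \eta=d^{-1}(3E^2B)^{-d}.
\]
These numbers have $O(n^2)$ bits. Introduce \emph{main variables} $\xi_0,\dots,\xi_n>0$, and let $\tau_i=\log_B(\xi_i/\xi_0)$. We have $B^{\ell_i(\tau)}=U_i/V_i$, where for the three forms of $\ell_i$ the pair $(U_i,V_i)$ is, respectively,
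\[
(B^2\xi_0^8,\ \xi_j^4\xi_k^4),\qquad(\xi_0^4\xi_j^4,\ B\xi_0^8),\qquad(\xi_0^4\xi_j^4,\ B^2\xi_0^8).
\]
Define
\[
\Pi_0=\xi_0\xi_1\cdots\xi_n\prod_{j=1}^n(V_j+U_j/B),\qquad
\Pi_i=\frac{V_i+U_i}{V_i+U_i/B}\,\Pi_0\quad(1\le i\le n).
\]
These are homogeneous polynomials of degree $d$ with nonnegative coefficients, and $\Pi_0\le\Pi_i\le B\Pi_0$. Since $0\le\log_B(1+B^s)-\max\{s,0\}\le\log_B2$ and $\cl(s)=\max\{s,0\}-\max\{s-1,0\}$,
\begin{equation}\label{ratio}
|\log_B(\Pi_i/\Pi_0)-\cl(\ell_i(\tau))|\le\log_B2 .
\end{equation}

For $0\le i\le n$, let $\pi_i=\Pi_i/\Pi_i(e)$ and $c_i=\Pi_i(e)/\Pi_0(e)\in[1,B]$. Each $\pi_i$ is computed by a formula with $17n$ operations, each a product or a convex combination of two arguments: $15$ for each normalized binomial, and $2n$ further products. We introduce one new variable for each operation of each formula, and let the corresponding component of $f$ be that operation applied to the variables of its arguments. If $o_i$ is the variable at the root of the formula for $\pi_i$, the component of $f$ corresponding to $\xi_i$ is
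\[
1-\eta c_i+\eta c_io_i .
\]
Property 1 is clear. Each main variable depends, through a chain of operations, on all the variables of its formula, and every formula contains all the main variables. Every other variable depends on some main variable. Hence $J$ is irreducible.

Let $x>e$ be any real vector satisfying \eqref{loose}. Suppose that the variable $x_g$ is at the root of a subformula with $k$ operations, which computes a polynomial $\pi$. Then $x_g-1$ is within a factor $C^k$ of $\pi(\xi)-1$. This follows by induction, using for products the identity $(1+s)(1+s')-1=s+s'+ss'$. Therefore
\begin{equation}\label{mainvar}
E^{-1}\eta c_i(\pi_i(\xi)-1)\le\xi_i-1\le E\eta c_i(\pi_i(\xi)-1).
\end{equation}

We claim that $\xi_i\ge2$ for all $i$. If $\xi_i<2$, then \eqref{mainvar} gives $\eta c_i\pi_i(\xi)\le E+\eta B\le2E$. The numbers $c_j\pi_j(\xi)=\Pi_j(\xi)/\Pi_0(e)$ are within a factor $B$ of each other. Hence $X:=\max_j\xi_j\le1+2E^2B\le3E^2B$. Applying \eqref{mainvar} to the largest main variable, we obtain
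\[
X-1\le E\eta B(X^d-1)\le E\eta Bd\,(3E^2B)^{d-1}(X-1)=\frac{X-1}{3E},
\]
which is impossible because $X>1$.

The claim and \eqref{mainvar} give $\pi_i(\xi)-1\ge1/(E\eta B)\ge1$. So $\xi_i$ is within a factor $2E$ of $\eta c_i\pi_i(\xi)$, and $\xi_i/\xi_0$ is within a factor $4E^2$ of $\Pi_i/\Pi_0$. By \eqref{ratio},
\[
|\tau_i-\cl(\ell_i(\tau))|\le\log_B(8E^2)=0.1 .
\]
Comparing $\tau_i$ with $0.1$ and $0.9$ amounts to comparing $\xi_i/\xi_0$ with $8E^2$ and $(8E^2)^9$. This proves Property 2.

Finally, the row sums of $J$ are at most two, so $\rho(J)<C$. Let $h$ be its Perron vector. If $\rho(J)>1/C$, then $e+th$ satisfies \eqref{loose} for all small $t>0$, contradicting the claim.
\end{proof}

It remains to remove the linear terms of $f$ and to raise the spectral radius to exactly $\rho_0$. One additional, nearly sterile, type does both.

\begin{theorem}\label{main}
If $\rho_0,\varepsilon$ are positive rationals with $\rho_0+\varepsilon<1$, then $\NS(\rho_0,\varepsilon)$ is PPAD-complete.
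\end{theorem}
\begin{proof}
Membership is in Theorem~\ref{upper}. Let $\theta=\varepsilon/(1-\rho_0)<1$, and apply Lemma~\ref{tropical} with an integer $C\ge\max\{3,\,2/(1-\theta),\,2/\rho_0\}$. Split $f(x)=f^0+f^1x+f^2(x,x)$ by degree. Let $k$ be the number of variables, $\nu$ the smallest positive coefficient of $f$, and $L=(2/\nu)^k$. By following paths in the graph of $J$, we see that
\begin{equation}\label{harnack}
u>0,\quad Ju\le2u\qquad\Longrightarrow\qquad\max_iu_i\le L\min_iu_i .
\end{equation}

For parameters $\lambda,\gamma\in(0,1)$, consider the MBT in the variables $(x,x_\circ)$ given by
\begin{equation}\label{slow}
\begin{aligned}
x&=\lambda x_\circ x+(1-\lambda)\bigl(f^0+x_\circ f^1x+f^2(x,x)\bigr),\\
x_\circ&=1-\gamma+\gamma x_1^2 .
\end{aligned}
\end{equation}
With $S=\lambda I+(1-\lambda)J$ and $W=\lambda I+(1-\lambda)f^1$, its mean matrix is
\[
R=\begin{bmatrix}S&We\\2\gamma e_1^T&0\end{bmatrix},
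\]
where $e_1$ is the first coordinate vector. We have $\lambda e\le We\le e$, so $R$ is irreducible.

We first choose the parameters. Set
\[
\gamma_0=\frac{(1-\theta)(1-\varepsilon)(1-\rho_0)}{24L^5},\qquad
\lambda_*=\frac{\rho_0-\rho(J)}{1-\rho(J)}\in[\rho_0/2,\rho_0].
\]
The inequality $\lambda<\lambda_*$ holds if and only if $\rho_0I-S$ has a nonnegative inverse, which can be tested in polynomial time. By bisection we find a rational $\lambda$ with
\[
0<\lambda_*-\lambda\le\min\{\rho_0/4,\ \gamma_0/(2L)\}.
\]
Let $z=(\rho_0I-S)^{-1}We>0$ and $\gamma=\rho_0/(2z_1)$. Then $(z,1)$ is a positive eigenvector of $R$ with eigenvalue $\rho_0$, so $\rho(R)=\rho_0$. Let $h$ be the Perron vector of $J$ with largest entry one. By \eqref{harnack}, $h_1\ge1/L$. Since $We\ge\lambda h$ and $\rho_0-\rho(S)\le\lambda_*-\lambda$, we get $z_1\ge\lambda/(L(\lambda_*-\lambda))$. Together with $\lambda\ge\rho_0/4$, this gives $\gamma\le\gamma_0$.

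Now take an $\varepsilon$-solution $(e+u,1+u_\circ)$ of \eqref{slow}. By Lemma~\ref{sign}, $u>0$ and $u_\circ>0$. Put
\[
x=e+u,\qquad g=f(x)-e=Ju+f^2(u,u),\qquad \varphi=\frac{u_\circ Wx}{1-\lambda}\ge0 .
\]
The residual of the first block of \eqref{slow} is $(1-\lambda)(u-g-\varphi)$. Since $\lambda<\rho_0$,
\begin{equation}\label{block}
|u-g-\varphi|\le\theta u .
\end{equation}
In particular $g\le2u$, so \eqref{harnack} applies. A product component of $f$ yields $(\min_iu_i)^2\le2\max_iu_i$, whence $u\le2L^2e$. The residual of the last equation gives
\[
(1-\varepsilon)u_\circ\le\gamma u_1(2+u_1)\le4\gamma L^3\min_iu_i .
\]
As $Wx\le3L^2e$, it follows that
\[
\varphi\le\frac{12L^5\gamma}{(1-\varepsilon)(1-\rho_0)}\,u\le\frac{1-\theta}{2}\,u .
\]
By \eqref{block}, $\frac{1-\theta}2u\le g\le2u$. Thus $x$ satisfies \eqref{loose}, and Lemmas~\ref{tropical} and~\ref{clip} complete the reduction.
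\end{proof}

This is consistent with the local results in \cite{MP,BMP}, in which the required closeness to criticality depends on the problem. Theorem~\ref{main} shows that, on the subcritical side, no fixed degree of closeness makes all problems easy.

\section{Multilinear PageRank}\label{sec:pr}

The trees arising from \eqref{pr} are special, because $P$ conserves mass, so they need a separate construction. The following lemma shows that one extra state is enough to reproduce a positive undamped problem exactly, at any damping factor above $1/2$.

\begin{lemma}\label{embed}
Let $1/2<\alpha<1$, and let $Q$ be a stochastic bilinear form on $\mathbb R^M$ with smallest coefficient $q>0$. Set
\[
\mu=\frac{1-\alpha}\alpha,\qquad D=1-\mu,\qquad t=\min\Bigl\{\frac\mu2,\frac{Dq}5\Bigr\},\qquad\sigma_*=t+\frac{2D}3 .
\]
There are stochastic $P$ and $v>0$ on $M+1$ states, computable in polynomial time for rational data, such that:
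\begin{enumerate}
\item the stochastic solutions of \eqref{pr} are exactly the vectors $(1-\sigma_*,\sigma_*p)$ with $p$ stochastic and $p=Q(p,p)$;
\item if a stochastic $z=(z_0,z')$ has residual at most $\alpha\zeta$ in the 1-norm, where $\zeta\le t\sigma_*/2$, then $z'\ne0$ and $p=z'/e^Tz'$ satisfies $\|p-Q(p,p)\|_1\le18\zeta/\sigma_*^3$;
\item equation \eqref{pr} has a solution $m>0$ with sum $\mu$, and $P(m,\cdot)+P(\cdot,m)$ is a positive matrix.
\end{enumerate}
\end{lemma}
\begin{proof}
Note that $\sigma_*<1$, $t<\sigma_*q/3$ and $q\le1/M$. Let $\bar e=e/M$, $\kappa=(\sigma_*+3t)/2$, and
\begin{align*}
A&=\frac{t\sigma_*}{2(\sigma_*^2-t^2)}\bigl(\sigma_*(3\sigma_*+t)\bar e-t(\sigma_*+3t)Q(\bar e,\bar e)\bigr),\\
T_{ijk}&=2(\kappa\sigma_*Q_{ijk}-A_i)/\sigma_*^2 .
\end{align*}
Since $t<\sigma_*/M$, the vector $A$ is positive. Its sum is $3t\sigma_*/2<\kappa\sigma_*q$. Hence $T$ is a positive stochastic form. Using $D+2t=(3\sigma_*+t)/2$, one checks by substitution that
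\begin{equation}\label{Aid}
A=t(D+2t)\bar e-\tfrac12t^2T(\bar e,\bar e).
\end{equation}
Define
\[
P(y,z)=\begin{bmatrix}y_0z_0+\frac12(e^Ty')(e^Tz')\\[2pt] y_0z'+z_0y'+\frac12T(y',z')\end{bmatrix},\qquad
m=\begin{bmatrix}\mu-t\\t\bar e\end{bmatrix},
\]
and $\mu v=(1+\mu)m-P(m,m)$. Then $P$ is stochastic and $e^Tv=1$. The last block of $\mu v$ is $A$, by \eqref{Aid}. Its first entry is at least $m_0-t^2/2>0$.

Since $1/\alpha=1+\mu$, the residual of \eqref{pr} is $\alpha\Psi(z)$, where
\[
\Psi(z)=(1+\mu)z-P(z,z)-\mu v .
\]
By construction $\Psi(m)=0$, and Property 3 follows. For stochastic $z$ with $e^Tz'=\sigma$, the first component of $\Psi(z)=\Psi(z)-\Psi(m)$ factors as
\begin{equation}\label{factor}
\Psi_0(z)=(D-\sigma+t)(\sigma+t)-\tfrac12(\sigma^2-t^2)=\tfrac32(\sigma+t)(\sigma_*-\sigma).
\end{equation}
So it vanishes only for $\sigma=\sigma_*$. At $z=(1-\sigma_*,\sigma_*p)$ we have $1+\mu-2z_0=\kappa$, and the last block of $\Psi(z)$ is
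\begin{equation}\label{last}
\kappa\sigma_*p-\tfrac12\sigma_*^2T(p,p)-A=\kappa\sigma_*(p-Q(p,p)).
\end{equation}
This proves Property 1.

If $\|\Psi(z)\|_1\le\zeta\le t\sigma_*/2$, then \eqref{factor} gives $|\sigma-\sigma_*|\le\sigma_*/3$. Using \eqref{factor} again, $|\sigma-\sigma_*|\le\zeta/\sigma_*$. Hence $z$ is within $2\zeta/\sigma_*$ of $(1-\sigma_*,\sigma_*p)$ in the 1-norm. On stochastic vectors $\Psi$ is $4$-Lipschitz in this norm, so \eqref{last} has norm at most $9\zeta/\sigma_*$. Property 2 follows from $\kappa\ge\sigma_*/2$.
\end{proof}

Next we show what a positive stochastic form can express. Call $G:[-1,1]^n\to[-1,1]^n$ an \emph{$r$-sample map} if
\[
G_i(s)=g_i(s_{j(i,1)},\dots,s_{j(i,r)}),
\]
where $g_i$ is affine in each of its $r$ arguments and $|g_i|<1$ on $\{-1,1\}^r$. The indices $j(i,l)$ may repeat. Equivalently, $G_i(s)$ is the expectation of $g_i$ at independent random signs with means $s_{j(i,l)}$. The idea of computing through pairwise interactions in a population appears, for a different problem, in \cite{ARV}.

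\begin{lemma}\label{simulate}
Let $G$ be an $r$-sample map. There are a positive stochastic form $Q$ on $n2^r$ states and a linear map $p\mapsto s$ that sends the stochastic solutions of $p=Q(p,p)$ bijectively onto the fixed points of $G$, with polynomial inverse.

Suppose that $r$ is fixed and that the $g_i$ belong to a fixed finite set of rational polynomials. Then $Q$ is computable in polynomial time and its coefficients are $\Omega(n^{-2})$. Moreover, for stochastic $p$ with $\|p-Q(p,p)\|_1\le\zeta\le n^{-2}$,
\[
\|s\|_\infty\le1+O(n^2\zeta),\qquad\|s-G(s)\|_\infty=O(n^2\zeta).
\]
\end{lemma}
\begin{proof}
Write $g_i(\omega)=\sum_Sg_{i,S}\,\omega^S$, where $S\subseteq\{1,\dots,r\}$ and $\omega^S=\prod_{l\in S}\omega_l$. Set
\[
c_k=\prod_{l=1}^k\frac l{l+\delta},\qquad\tilde g_i(\omega)=\sum_S\frac{g_{i,S}}{c_{|S|}}\,\omega^S,\qquad\eta=\frac\delta{rn+\delta},
\]
with a rational $\delta>0$ so small that $|\tilde g_i|\le1$ on $\{-1,1\}^r$. In the second part of the statement, $\delta$ can be fixed.

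The states are the pairs $(i,\omega)$ with $1\le i\le n$ and $\omega\in\{-1,1\}^r$. On the ordered pair of states $(i,\omega)$, $(j,\omega')$, the form $Q$ returns the distribution of the following random state. With probability $\eta$, choose a state uniformly. Otherwise choose $l\in\{1,\dots,r\}$ uniformly; if $j=j(i,l)$, replace $\omega_l$ by a random sign with mean $\tilde g_j(\omega')$; then return $(i,\omega)$. All coefficients of $Q$ are at least $\eta/(n2^r)$.

A stochastic $p$ is determined by its moments $\phi_{i,S}=n\sum_\omega p_{i,\omega}\omega^S$. Define
\begin{equation}\label{sdef}
s_i=n\sum_\omega p_{i,\omega}\tilde g_i(\omega)=\sum_S\frac{g_{i,S}}{c_{|S|}}\,\phi_{i,S}.
\end{equation}
Both $|\phi_{i,S}|$ and $|s_i|$ are at most $\phi_{i,\emptyset}$. The moments of $Q(p,p)-p$ are $\eta(1-\phi_{i,\emptyset})$ for $S=\emptyset$, and
\begin{equation}\label{moments}
\frac{1}{rn+\delta}\Bigl(\sum_{l\in S}\bigl(\phi_{i,S\setminus\{l\}}\,s_{j(i,l)}-\phi_{i,S}\,\phi_{j(i,l),\emptyset}\bigr)-\delta\phi_{i,S}\Bigr)
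\end{equation}
for $S\neq\emptyset$. Thus $p=Q(p,p)$ if and only if $\phi_{i,\emptyset}=1$ and
\[
(|S|+\delta)\phi_{i,S}=\sum_{l\in S}\phi_{i,S\setminus\{l\}}\,s_{j(i,l)}\qquad(S\ne\emptyset).
\]
By induction on $|S|$, these conditions are equivalent to
\begin{equation}\label{product}
\phi_{i,S}=c_{|S|}\prod_{l\in S}s_{j(i,l)}\qquad\text{for all }i,S .
\end{equation}
In that case $s\in[-1,1]^n$, formula \eqref{sdef} gives $s=G(s)$, and $p$ is a polynomial function of $s$.

Conversely, let $s$ be a fixed point of $G$. For each $i$, consider the continuous-time Markov chain on $\{-1,1\}^r$ in which the $l$th sign is redrawn at rate one with mean $s_{j(i,l)}$, and the whole word is redrawn uniformly at rate $\delta$. The moments of its stationary distribution satisfy the recursion above. Taking these distributions with weights $1/n$, we obtain a stochastic $p$ satisfying \eqref{product}. Its image under \eqref{sdef} is $G(s)=s$, and hence $p=Q(p,p)$.

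If the residual is at most $\zeta$, each moment of $Q(p,p)-p$ has modulus at most $n\zeta$. This gives first $\phi_{i,\emptyset}=1+O(n^2\zeta)$, so that all the $\phi_{i,S}$ and $s_i$ are bounded. Then \eqref{moments} and the same induction give \eqref{product} up to $O(n^2\zeta)$. Substitution in \eqref{sdef} proves the last estimate.
\end{proof}

The two lemmas locate the threshold. Its easy side rests on the contraction argument of \cite{GLY}.

\begin{theorem}\label{pagerank}
Fix a rational $\alpha\in(0,1)$. Given rational stochastic $P$ and $v$ on $N$ states, consider the problem of finding a stochastic $z$ with
\[
\|z-\alpha P(z,z)-(1-\alpha)v\|_1\le N^{-3}.
\]
It can be solved in polynomial time if $\alpha\le1/2$, and it is PPAD-complete if $\alpha>1/2$.
\end{theorem}
\begin{proof}
The right-hand side of \eqref{pr} maps the simplex into itself and is $2\alpha$-Lipschitz in the 1-norm. This gives membership in PPAD. If $\alpha\le1/2$, replace $\alpha$ by $\alpha(1-N^{-3}/4)$. The residual changes by at most $N^{-3}/4$, and the map becomes a contraction with constant at most $1-N^{-3}/4$. Polynomially many fixed-point steps, rounded to a grid of the simplex with inverse polynomial mesh, then suffice.

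Let $\alpha>1/2$, and take an instance of Lemma~\ref{clip}. In the variables $s=2\tau-e$, the function $2\cl(\ell_i(\tau))-1$ has the form $\Gamma_i(s_j,s_k)$, and is $4$-Lipschitz in each argument; for a gate with one input we take $k=j$. For even $r$, define $g_i(\omega)$ on sign vectors as $0.99$ times the value of $\Gamma_i$ at the averages of the two halves of $\omega$. Let the first half sample $s_j$ and the second half $s_k$. The resulting $r$-sample map satisfies
\[
|G_i-\Gamma_i|\le0.01+8\sqrt{2/r}\le0.1
\]
on the cube, for a suitable absolute constant $r$. Only three different polynomials $g_i$ occur.

Apply Lemma~\ref{simulate} and then Lemma~\ref{embed}. Here $N=n2^r+1$, $t=\Omega(n^{-2})$, and $\sigma_*\ge2D/3$ is bounded away from zero. For large $n$, a vector $z$ with residual at most $N^{-3}$ therefore yields $p$ with $\|p-Q(p,p)\|_1=O(n^{-3})$. The corresponding $s$, truncated to the cube, satisfies $\|s-G(s)\|_\infty=O(1/n)$. Once this is at most $0.1$, the vector $\tau=(s+e)/2$ satisfies \eqref{tau}. Instances with bounded $n$ are solved directly.
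\end{proof}

\section{On the set of nontrivial solutions}\label{sec:set}

For irreducible $R$, the minimal solution is singled out among the positive ones by having an M-matrix as its Jacobian \cite[Theorem~2]{BMP}. The other solutions can be arranged almost arbitrarily, at every distance below criticality. The result is analogous to the universality of Nash equilibria proved by Datta \cite{Dat}.

\begin{theorem}\label{universal}
Let $\mathcal V\subset\mathbb R^n$ be a nonempty compact real algebraic set, and let $0<\rho_0<1$. There is an MBT with real coefficients, positive $R$ and $\rho(R)=\rho_0$, whose nontrivial solutions are sent bijectively onto $\mathcal V$ by an affine map with polynomial inverse.
\end{theorem}
\begin{proof}
After an affine change of coordinates, $0\in\mathcal V\subset(-1,1)^n$. Let $\psi$ be a sum of squares of polynomials with zero set $\mathcal V$, scaled so that $\psi\le1$ on the cube. The fixed points of $G(s)=(1-\psi(s))s$ are the points of $\mathcal V$. Since $\psi>0$ on the boundary, $|G_i|<1$ on the closed cube.

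Take $k$ copies of each variable. In each monomial of $G_i$, replace $s_j^d$ by the average of the products of $d$ distinct copies of $s_j$. The resulting $g_i$ is affine in each argument, and equals $G_i$ when the copies agree. On sign vectors, it differs by $O(1/k)$ from the value of $G_i$ at the averages of the copies, because $d$ independent draws among $k$ copies are distinct with probability $1-O(1/k)$. So $G$ is an $nk$-sample map for large $k$.

Now apply Lemma~\ref{simulate}, then Lemma~\ref{embed} with $\alpha=1-\rho_0/2$, and finally the change of variables leading to \eqref{rhoalpha}.
\end{proof}

\section{On the best bilinear form}\label{sec:form}

We return to supercritical trees. An \emph{extension} of $b$ is a nonnegative bilinear form $\tilde b$ with $\tilde b(x,x)=b(x,x)$ for all $x$. Examples are $b^T(x,y)=b(y,x)$ and $b^S=(b+b^T)/2$. Let $\chi(\tilde b)$ be the spectral radius of the Jacobian, at $y^*=e-x^*$, of the Perron iteration run with $\tilde b$. The solution is locally attracting if $\chi<1$, and unstable if $\chi>1$. In the experiments of \cite{BMP}, $b^S$ did about as well as the better of $b$ and $b^T$. The next result shows that this is not a general rule, and that the exact choice is hard.

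\begin{theorem}\label{form}
For supercritical MBTs with rational coefficients and positive $R$, it is NP-hard to decide whether some extension satisfies $\chi<1$. Moreover, there is such an MBT with $\chi(b)<1$, $\chi(b^T)<1$ and $\chi(b^S)>1$.
\end{theorem}
\begin{proof}
We reduce from the NP-complete problem \textsc{Partition} \cite{Karp}: given a vector $d$ of $n$ positive integers, is $d^Tp=0$ for some $p\in\{-1,1\}^n$? Set
\[
\eta=\frac1{100(n+1)},\qquad\gamma=\frac\eta{(e^Td)^2},\qquad\delta=\eta^2\Bigl(n-\frac\gamma{2(1+\gamma d^Td)}\Bigr),
\]
and let $Z=\diag(-\gamma dd^T,\,1+\delta)$, of order $n+1$. The types are $0,\dots,n+1$. For $i,j\ge1$, put $R_{0j}=1/(6(n+1))$ and $R_{ij}=R_{0j}+Z_{ij}$. Choose column $0$ so that $Re=\frac43e$.

For $1\le i\le n$, give $b(x,x)_i$ the mixed term $2\eta x_0x_{n+1}$, and give $b(x,x)_{n+1}$ the mixed term $2\eta x_0x_i$. All other terms are squares, with the coefficients determined by $R$. These are positive: $R_{ij}>2\eta$ for $j\ge1$, and $R_{i0}\ge1/6-\delta>2n\eta$. We have $b(e,e)=\frac23e$ and $a=\frac13e$, so $x^*=y^*=e/2$.

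For any extension, write $\tilde b(\cdot,e)=R/2+Y$, so that $Ye=0$. If $e$ is an eigenvector of a matrix $X$, the map induced on $\mathbb R^{n+2}/\mathbb Re$ has the matrix $\bar X=(X_{ij}-X_{0j})_{i,j\ge1}$. An extension is a splitting of each mixed coefficient into two nonnegative parts. Hence the extensions are parametrized by $p,q\in[-1,1]^n$, with
\[
\bar R=Z,\qquad\bar Y=\eta\begin{bmatrix}0&p\\q^T&0\end{bmatrix}.
\]
Let $H=H_{y^*}=\frac34R+\frac12Y$, a positive matrix with $He=e$, and let $B=\tilde b(\cdot,y^*)=\frac14R+\frac12Y$. Differentiating the eigenvector equation and the normalization shows that the Jacobian $\mathcal J$ satisfies
\[
(I-H)\mathcal Jz+Bz\in\mathbb Re,\qquad w^T(I-R/2)\mathcal Jz=\tfrac13w^T\mathcal Jz=0
\]
for all $z$. Since $\rho(\bar H)<1$, it follows that $\mathcal Je=0$ and $\bar{\mathcal J}=-(I-\bar H)^{-1}\bar B$.

Let $Z_0=\diag(0,\dots,0,1)$. In the $\infty$-norm, $\|Z-Z_0\|\le0.005$ and $\|\bar Y\|\le0.01$. Hence $\|\bar H-\frac34Z_0\|$ and $\|\bar B-\frac14Z_0\|$ are below $0.01$, and $\|(I-\bar H)^{-1}\|<5$. From
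\[
\bar{\mathcal J}+Z_0=-(I-\bar H)^{-1}\bigl((\bar B-\tfrac14Z_0)+(\bar H-\tfrac34Z_0)Z_0\bigr)
\]
we get $\|\bar{\mathcal J}+Z_0\|<0.1$. By Gershgorin's theorem, $\bar{\mathcal J}$ has $n$ eigenvalues of modulus below $0.1$, and one real eigenvalue within $0.1$ of $-1$. Therefore $1-\chi$ has the sign of
\[
\det(I+\bar{\mathcal J})=\frac{\det(I-Z-\bar Y)}{\det(I-\bar H)}
=\frac{1+\gamma d^Td}{\det(I-\bar H)}\,\bigl(-\eta^2q^TKp-\delta\bigr),
\]
where $K=(I+\gamma dd^T)^{-1}$ and $\det(I-\bar H)>0$. As $K$ is positive definite, the Cauchy--Schwarz inequality and convexity give
\[
\max_{p,q\in[-1,1]^n}(-q^TKp)=\max_{p\in\{-1,1\}^n}p^TKp
=n-\frac\gamma{1+\gamma d^Td}\min_{p\in\{-1,1\}^n}(d^Tp)^2 .
\]
The minimum is an integer. So some extension has $\chi<1$ if a partition exists, and all have $\chi>1$ otherwise.

For the last assertion, take $d=(1,1)^T$, and let $b$ be an extension with $\chi(b)<1$. Transposition replaces $(p,q)$ by $(-p,-q)$ and leaves $q^TKp$ unchanged. Symmetrization gives $p=q=0$, and hence $\chi>1$.
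\end{proof}

\section{Conclusions}\label{sec:conc}

The Perron formulation is the same on the two sides of criticality, but the complexity is not. For irreducible trees with rational coefficients, an approximate nontrivial solution can be found in polynomial time above criticality. Below it, any fixed relative residual smaller than $1-\rho(R)$ gives a PPAD-complete problem. For multilinear PageRank with residual $N^{-3}$, the transition is at $\alpha=1/2$.

These are worst-case results, and some points remain open. The instances of Theorem~\ref{main} contain exponentially small probabilities, and we do not know whether the threshold is the same without them. Theorem~\ref{pagerank} does not cover a constant residual in the 1-norm. The convergence factors in Theorem~\ref{form} are close to one, so an efficient choice of a nearly optimal extension is not ruled out.

\end{document}
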